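# Decentralized Control Barrier Functions with a Missing Link: Undecidability and Hardness of the Least Input Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Load sharing enforces a control barrier function in a decentralized way, provided that all agents of a task communicate. We ask how far this requirement can be relaxed. We consider single integrators in $\mathbb R^d$ with unknown bounded couplings and an invariance task with a given concave barrier function. We study the least input bound under which memoryless local feedback can satisfy the barrier condition. On a complete graph, it equals the bound on the couplings. On every other graph and for every $d\ge2$, it is undecidable whether the least bound is below a given rational number. This holds even for piecewise polynomial barrier functions arbitrarily $C^2$-close to that of a ball. On the same graphs, for $d=3$ and log-sum-exp barrier functions of affine predicates, approximation within any constant factor is PSPACE-hard. For $d=1$ and piecewise polynomial barrier functions, the question is decidable if all missing links share one agent.

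## I. Introduction

Control barrier functions turn the invariance of a set into an affine inequality on the input [1]; [2] splits such inequalities among robots. Lindemann and Dimarogonas [3], [4] use them to enforce signal temporal logic (STL) tasks on agents with unknown couplings. Their law divides the barrier inequality by a load sharing function, which depends on the states of all agents in the task. These agents are therefore assumed to form a complete communication graph [3, Assumption 2].

Later work reduces this requirement in several ways: [5] decomposes the task; [6] estimates the missing states; [7] allocates the constraint by iterative message exchange; [8] exploits local structure of the safe set. The split of the constraint under input limits is optimized in [9].

We ask whether the completeness assumption can be weakened while still meeting every achievable input bound. For single integrators and a given time-invariant concave barrier function, load sharing with the exact disturbance margin is optimal on a complete graph (Theorem 1). We then prove the following for memoryless local laws.

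- If any link is missing and $d\ge2$, no algorithm decides whether the least input bound is below a given number (Theorem 2).
- Dimension two is the threshold for a single missing link. For scalar agents and piecewise polynomial data, the question is decidable whenever all missing links share one agent (Theorem 3).
- If any link is missing and $d=3$, constant-factor approximation is PSPACE-hard for the log-sum-exp barrier functions of [3] with affine predicates (Theorem 4).

The lower bounds concern the barrier condition for the given function. They do not exclude satisfying the task with another barrier function or with memory.

Decentralized control is known to be NP-hard for discrete static problems [10], and undecidable for automata with unbounded observation histories [11], [12]. Our setting has neither discrete actions nor histories. The constraints on the law are convex, and the input data are only a convex safe set and a number.

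We borrow the affine encoding of Turing machines from [13] and its combination with Hooper's theorem from [14]. Chains that alternate between two variables go back to [15]. The new step is to realize a computation in the normals of a smooth convex body.

Sec. II formulates the problem and Sec. III proves the results. Sec. IV gives an example, and Sec. V concludes.

## II. Preliminaries and Problem Formulation

Norms are Euclidean unless indicated, $[s]_+:=\max(s,0)$, and $\nabla_i$ is the gradient with respect to $x_i$. We set $y/\|y\|:=0$ for $y=0$. A *piecewise polynomial* has finitely many polynomial pieces on sets given by polynomial inequalities, all with rational coefficients.

### A. Coupled Agents and Barrier Functions

Consider $M\ge2$ agents with an undirected communication graph $\mathcal G$ and dynamics
$$\dot x_i=u_i+c_i(x,t),\qquad x_i\in\mathbb R^d,\qquad \|c_i\|\le1,$$
where the couplings $c_i$ are unknown. The task $G_{[0,1]}(\mu_1\wedge\dots\wedge\mu_p)$ requires $h_l(x(t))\ge0$ for all $l$ and all $t\in[0,1]$. After absorbing constants into the predicate functions $h_l$, the construction in [3] gives a barrier function of the form
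$$\mathfrak b(x)=-\frac1\eta\ln\sum_{l=1}^p e^{-\eta h_l(x)}. \tag{1}$$
It satisfies $\min_l h_l-(\ln p)/\eta\le\mathfrak b\le\min_l h_l$, and $\mathfrak b=h_1$ if $p=1$.

**Assumption 1.** The function $\mathfrak b$ is concave, continuously differentiable, and positive somewhere. The set $\mathfrak C:=\{\mathfrak b\ge0\}$ is compact.

In particular, $\nabla\mathfrak b\ne0$ on $\partial\mathfrak C=\{\mathfrak b=0\}$.

A law $u$ is *local* if each $u_i$ is a Borel function of $t$, of $x_i$, and of the states of the neighbors of $i$. It is *bounded by* $U$ if $\|u_i\|\le U$ for all $i$. Let $F[u]$ be its Filippov set-valued map. The law is *admissible* if, for some open $\mathfrak D\supset\mathfrak C$ and some locally Lipschitz extended class $\mathcal K$ function $\alpha$,
$$\min_{v\in F[u](x,t)}\nabla\mathfrak b(x)\cdot v\ \ge\ -\alpha(\mathfrak b(x))+\sum_i\|\nabla_i\mathfrak b(x)\| \tag{2}$$
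on $\mathfrak D\times(0,1)$. This is the barrier condition of [3, Thm. 1], with the exact worst case of the couplings in place of an upper estimate.

### B. Facts on Computation

A one-tape Turing machine is *mortal* if it halts from every state and every infinite tape content.

**Fact 1** [16]. Mortality is undecidable.

A *bounded one-counter automaton* has finitely many locations and an integer counter confined to $[0,B]$. Each transition tests that the counter lies in a given interval and adds a given integer to it. Numbers are written in binary.

**Fact 2** [17]. It is PSPACE-complete to decide whether a given pair of location and counter value is reachable from the initial location with counter zero.

**Fact 3** [18]. First-order sentences over the ordered field $\mathbb R$ are decidable. Sets defined by first-order formulas are semialgebraic, and a semialgebraic family of nonempty sets has a semialgebraic selection.

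### C. Problem Formulation

The *least input bound* $U_{\mathcal G}(\mathfrak b)$ is the infimum of all $U$ such that some admissible local law is bounded by $U$.

**Problem 1.** Fix $\mathcal G$ and $d$. Given $\mathfrak b$ satisfying Assumption 1 and a rational $U>0$, decide whether $U_{\mathcal G}(\mathfrak b)<U$.

## III. Limits of Decentralization

Section III-A reduces Problem 1 to the boundary of $\mathfrak C$ and treats complete graphs. Section III-B prepares the reductions. Sections III-C to III-E treat graphs with missing links.

### A. A Boundary Criterion and Complete Graphs

The *slack* of a time-invariant law is
$$S_u(x):=\sum_i\big(\nabla_i\mathfrak b(x)\cdot u_i(x)-\|\nabla_i\mathfrak b(x)\|\big).$$

**Lemma 1.** Under Assumption 1, the following are equivalent.

(i) $U_{\mathcal G}(\mathfrak b)<U$.

(ii) Some continuous time-invariant local law bounded by $U$ has $S_u>0$ on $\partial\mathfrak C$.

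(iii) For each Borel probability measure $\pi$ on $\partial\mathfrak C$, some time-invariant local law bounded by $U$ has $\int S_u\,d\pi>0$.

*Proof.* Assume (i). Take an admissible local law bounded by $U'\in(0,U)$ and fix $t$. Since $u(x,t)\in F[u](x,t)$ for almost every $x$, we have $S_u\ge-\alpha(\mathfrak b)$ almost everywhere in $\mathfrak D$. Mollification preserves locality and the bound $U'$. It gives $S_u\ge-o(1)$ uniformly on $\partial\mathfrak C$ as the kernel shrinks. For $\kappa:=U/U'>1$, the identity $S_{\kappa u}=\kappa S_u+(\kappa-1)\sum_i\|\nabla_i\mathfrak b\|$ now gives (ii).

Assume (ii), and multiply the law by a factor slightly below one. By compactness, $S_u+\kappa\mathfrak b>0$ on $\mathfrak C$ for large $\kappa$, and hence on a neighborhood of $\mathfrak C$. This gives (i) with $\alpha(s)=\kappa s$. Statement (iii) is immediate.

Finally, suppose that (ii) fails. The slacks of the continuous local laws bounded by $U$ form a convex subset of $C(\partial\mathfrak C)$. It misses the open cone of strictly positive functions. The Hahn–Banach and Riesz theorems give a probability measure $\pi$ with $\int S_u\,d\pi\le0$ for all these laws. Each Borel $u_i$ bounded by $U$ is a limit of continuous ones with the same bound, in $L^1$ of the marginal of $\pi$ on the states that agent $i$ sees. Thus (iii) fails. ∎

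**Theorem 1.** Let Assumption 1 hold. If $\mathcal G$ is complete, then $U_{\mathcal G}(\mathfrak b)=1$. For any $\mathcal G$, if $\mathfrak C$ lies between two concentric balls of radii $r_0\le r_1$ in the norm $\max_i\|x_i\|$, then $1\le U_{\mathcal G}(\mathfrak b)\le r_1/r_0$.

*Proof.* Lemma 1(ii) requires $U>1$, which gives the lower bound. On a complete graph, the quadratic programs of [3, Thm. 2], with the factor $\hat n$ replaced by one, give
$$u_i=\Big[1-\frac{\alpha(\mathfrak b)}{\sum_k\|\nabla_k\mathfrak b\|}\Big]_+\frac{\nabla_i\mathfrak b}{\|\nabla_i\mathfrak b\|},$$
with $u=0$ where $\nabla\mathfrak b=0$. The function $\nabla\mathfrak b\cdot u=[\sum_k\|\nabla_k\mathfrak b\|-\alpha(\mathfrak b)]_+$ is continuous, so (2) holds. The bound of this law on $\mathfrak D$ tends to one as $\mathfrak D$ shrinks to $\mathfrak C$, and the law may be set to zero elsewhere.

For general $\mathcal G$, let $x^*$ be the common center. The inner ball lies in every supporting half-space of $\mathfrak C$, so $\nabla\mathfrak b\cdot(x^*-x)\ge r_0\sum_i\|\nabla_i\mathfrak b\|$ on $\partial\mathfrak C$. For any $\kappa>1/r_0$, apply Lemma 1 to $u_i=\kappa(x_i^*-x_i)$, saturated at norm $\kappa r_1$. ∎

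### B. Two-Register Systems

A *two-register system* is a finite directed bipartite graph with vertex set $Q=Q_1\cup Q_2$. Any two vertices are joined by at most one edge, counting both directions. Each edge $e=(q,q')$ carries a nonempty compact rational interval $J_e$ and a rational affine map $g_e$. It permits the *steps*
$$(q,v,v')\to(q',v',g_e(v)),\qquad v\in J_e.$$
A *run* is a sequence of configurations $(q_k,v_k,v_{k+1})$ connected by steps. For an edge $e=(q,q')$, we always write $i,j\in\{1,2\}$ for the indices with $q\in Q_i$ and $q'\in Q_j$.

**Lemma 2.** From a Turing machine one can compute a two-register system with strictly increasing maps $g_e$ such that:

(a) If the machine is mortal, there is no infinite run.

(b) Otherwise, there are $s_0,s_1,\ldots\in[0,1]$ such that every choice of $v_k\in\{s_k-2,s_k+1\}$ gives an infinite run. Its vertex $q_k$ depends only on $k$, $v_k$, and $v_{k+1}$.

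*Proof.* Let the alphabet be $\{0,\dots,m-1\}$ with $m\ge2$. The maps $P_a(s):=(2a+s)/(2m-1)$ send $[0,1]$ onto disjoint intervals. Assign a symbol sequence to each $s\in[0,1]$ by applying inverses $P_a^{-1}$ as long as possible, padding with zeros if this stops. Every sequence arises in this way, and $P_a$ prefixes the symbol $a$.

The first register holds the tape from the scanned cell rightwards. The second holds the remaining cells, read leftwards. The machine states are vertices in $Q_1$. Represent an instruction that reads $a$ and writes $a'$ by paths of six edges with fresh inner vertices:

- a right move uses $P_a^{-1},P_{a'},\mathrm{id},\mathrm{id},\mathrm{id},\mathrm{id}$;
- a left move uses $P_a^{-1},P_{a''}^{-1},P_{a'},\mathrm{id},P_{a''},\mathrm{id}$, with one path for each symbol $a''$.

The interval of $P_a^{-1}$ is $P_a([0,1])$, and all other intervals are $[0,1]$. Successive edges act on alternate registers, so each path executes its instruction. Hence an infinite run exists exactly when the machine is not mortal.

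Now replace each vertex $q$ by four copies $(q,o,o')$ with $o,o'\in\{-2,1\}$. Replace each edge by the edges $(q,o,o')\to(q',o',o'')$, with interval $J_e+o$ and map $v\mapsto g_e(v-o)+o''$. The new runs are the old runs with an arbitrary offset added to each value. ∎

**Lemma 3.** From an instance of the problem in Fact 2, one can compute in polynomial time an integer $N\ge1$ and a two-register system with $J_e,g_e(J_e)\subset[0,1]$ such that:

(a) If the target is reachable, there is an infinite run.

(b) Otherwise, there are $N$-Lipschitz functions $f_q:[0,1]^2\to[0,N]$ with $f_q(v,v')\ge f_{q'}(v',g_e(v))+1$ for all $e=(q,q')$, $v\in J_e$, and $v'\in[0,1]$.

*Proof.* Let $n$ be the number of pairs of location and counter value. The registers hold the counter and a clock, both divided by $n$.

Each transition that is enabled for some counter value becomes a path of four edges with fresh inner vertices. The first translates the counter on the interval of permitted values. The second adds $1/n$ to the clock on $[0,1-1/n]$. The last two are identities. One further path of four edges leads from the target location to the initial location. It tests for the target value and resets both registers to zero.

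A reachable target is reachable in fewer than $n$ transitions, and this can be repeated forever. Conversely, consider an infinite run with values in $\frac1n\mathbb Z$. The clock forces infinitely many resets, and between two resets the run reaches the target from the initial state.

In case (b), let $f_q$ at a grid point be the length of the longest run from it. This is below $|Q|(n+1)^2$. Interpolate bilinearly. Each $J_e$ has grid endpoints, and each $g_e$ is a grid translation or a grid constant, so interpolation preserves the inequalities. Take $N:=2n|Q|(n+1)^2$. ∎

### C. Undecidability in Dimension Two and Above

**Theorem 2.** Fix $d\ge2$, a graph $\mathcal G$ that is not complete, and a rational $\epsilon_0\in(0,\frac12]$. Problem 1 is undecidable for $C^2$ piecewise polynomial functions $\mathfrak b=h_1$ within $C^2$-distance $\epsilon_0$ of $1-\frac12\|x\|^2$.

The idea is as follows. An agent that pushes inward with input $\sqrt{1+\epsilon^2}$ can tolerate a normal tilted by at most $\arctan\epsilon$. We bend the sphere so that two unlinked agents reach this tilt, in opposite senses, exactly when their positions encode a step. Positive slack then forces a weighted decrease of their sideways inputs along every run.

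*Proof.* Let agents 1 and 2 be unlinked, and take the system of Lemma 2. We construct $\mathfrak b$ and $U$ such that $U_{\mathcal G}(\mathfrak b)<U$ exactly when the machine is mortal. Steps 1 to 5 assume $d=2$.

Four small parameters are chosen in order: the radius of a disc $W$, then $\sigma$, $\epsilon$, and $\delta$. Each requirement on them is first-order, so suitable rational values can be found by search (Fact 3). We take $\epsilon\le\frac12$ of the form $2n/(n^2-1)$. Then
$$U:=\sqrt{1+\epsilon^2}$$
is rational.

**Step 1) Coordinates.** For $y=(1+\xi,\zeta)\in\mathbb R^2$, put
$$\varrho:=\xi-\tfrac12(\xi^2-\zeta^2),\qquad \vartheta:=\zeta-\xi\zeta,\qquad H(s):=s+s^2.$$
The gradients $\nabla\varrho=(1-\xi,\zeta)$ and $\nabla\vartheta=(-\zeta,1-\xi)$ are orthogonal and have equal length.

The difference $H(\varrho)-\frac12(\|y\|^2-1)$ vanishes to third order at $(1,0)$. Its product with a cutoff at scale $\lambda$ therefore has $C^2$ norm $O(\lambda)$. This gives a $C^2$ piecewise polynomial $\varphi$, as close in $C^2$ to $\frac12(\|y\|^2-1)$ as desired, that equals $H(\varrho)$ on a disc $W$ around $(1,0)$. Take $W$ so small that $(\varrho,\vartheta)$ are coordinates on it, $|\varrho|,|\vartheta|\le\frac1{10}$, and $\|\nabla\varphi\|,\|\nabla\vartheta\|\ge\frac12$.

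Let $\nu:=\nabla\varphi/\|\nabla\varphi\|$. For $y\in W$, the cone
$$V(y):=\{n:\ U\,n\cdot\nu(y)\ge\|n\|\}$$
is spanned by the two vectors $k^\pm:=\nabla\varrho\pm\epsilon\nabla\vartheta$. The distance from $\nabla\varphi$ to its boundary is $\epsilon\|\nabla\varphi\|/U\ge\epsilon/4$.

Choose distinct interior points of $W$ with rational coordinates $(\varrho,\vartheta)=(0,\vartheta_q)$, one for each $q\in Q$. Choose $C^2$ piecewise polynomial cutoffs $\chi_q:\mathbb R^2\to[0,1]$ with disjoint compact supports inside $W$, such that $B_q:=\{\chi_q=1\}$ is a neighborhood of the point of $q$.

**Step 2) Tilting one agent.** Let $m(s,t):=\frac12[\sigma-\max(|s|,|t|)]_+$, and consider the median of $t$, $-m$, and $m$. It equals $t$ where $|t|<m$. Elsewhere its gradient has $\ell_1$ norm at most $\frac12$ almost everywhere.

Average this function twice over translates of the square $[-\sigma/100,\sigma/100]^2$. The result $\psi$ is a $C^2$ piecewise polynomial supported in $[-2\sigma,2\sigma]^2$, with $|\psi|\le\sigma$ and $|\partial_s\psi|\le\frac12$. At each point,
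$$\text{either}\quad|\partial_s\psi|+|\partial_t\psi|<1,\qquad\text{or}\quad\psi=t\ \text{ and }\ \nabla\psi=(0,1). \tag{3}$$
The second case occurs when the averaging kernel has all its mass in $\{|t|<m\}$. This includes the square $[-\sigma/10,\sigma/10]^2$.

Put $\psi_q:=\psi(\varrho,\vartheta-\vartheta_q)$ on $W$ and $\psi_q:=0$ elsewhere. Take $\sigma\le\frac1{10}$ so small that the coordinate square of half-width $2\sigma$ around $(0,\vartheta_q)$ lies in $B_q$, and that $2\sigma\|\nabla\chi_q\|\le\frac18$ everywhere. Define
$$p_q^\pm:=H(\varrho\pm\epsilon\psi_q)-H(\varrho),\qquad \ell_q^\pm:=\varrho\pm\epsilon(\vartheta-\vartheta_q).$$
Then $|p_q^\pm|\le2\epsilon\sigma$. On $W$ we have $H'(\ell_q^\pm)\in[\frac12,\frac32]$ and
$$\nabla(\varphi+p_q^\pm)=H'(\varrho\pm\epsilon\psi_q)\big((1\pm\epsilon\,\partial_s\psi)\nabla\varrho\pm\epsilon\,\partial_t\psi\,\nabla\vartheta\big).$$
Let $T_q\subset B_q$ be the compact set on which the second case of (3) holds. On $W\setminus T_q$, this gradient lies in the interior of $V$. On $T_q$,
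$$\varphi+p_q^\pm=H(\ell_q^\pm),\qquad\nabla(\varphi+p_q^\pm)=H'(\ell_q^\pm)\,k^\pm. \tag{4}$$

Set $\beta:=\epsilon\sigma/40$ and $v_q^\pm:=\pm H(\ell_q^\pm)/\beta$. A point $y\in T_q$ *encodes* the configuration $(q,v_q^-(y),v_q^+(y))$. Every configuration with values in $[-2,2]$ is encoded. Indeed, it is attained with $|\ell_q^\pm|\le4\beta$, and hence with $|\varrho|,|\vartheta-\vartheta_q|\le\sigma/10$.

**Step 3) The barrier function.** For an edge $e=(q,q')$, let $\Pi_e$ be the projection onto $J_e$, and put
$$\Theta_e:=\big(v_{q'}^+(x_j)-g_e(v_q^-(x_i))\big)^3-\big(v_q^-(x_i)-\Pi_e(v_q^-(x_i))\big)^3.$$
Since $g_e$ is strictly increasing, $\nabla_i\Theta_e$ is a nonnegative multiple of $k^-(x_i)$. It vanishes exactly when both brackets vanish. Likewise, $\nabla_j\Theta_e$ is a nonnegative multiple of $k^+(x_j)$. Define $\mathfrak b:=-\Phi$, where
$$\Phi:=\varphi(x_1)+\varphi(x_2)+\tfrac12\sum_{l\ge3}\|x_l\|^2+\sum_e\chi_q(x_i)\chi_{q'}(x_j)\big(p_q^+(x_i)+p_{q'}^-(x_j)+\delta\Theta_e\big).$$
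The edge terms have disjoint supports. For small $\epsilon$ and then small $\delta$, the function $\mathfrak b$ is within $C^2$-distance $\epsilon_0$ of $1-\frac12\|x\|^2$. It is thus strongly concave and satisfies Assumption 1.

Write $n_l:=\nabla_l\Phi$. Let $\nu_l:=\nu(x_l)$ for $l\le2$ and $\nu_l:=x_l/\|x_l\|$ for $l\ge3$. The law $u_l^0:=-U\nu_l$ uses no communication, and
$$S_{u^0}=\sum_l\big(U\,n_l\cdot\nu_l-\|n_l\|\big). \tag{5}$$
Let $\Gamma_e$ be the set of states in which $x_i\in T_q$ and $x_j\in T_{q'}$ encode a step along $e$, and $x_l=0$ for $l\ge3$. Let $\Gamma:=\bigcup_e\Gamma_e$. We claim that
$$S_{u^0}\ge0,\qquad\{x\in\partial\mathfrak C:\ S_{u^0}(x)=0\}=\Gamma. \tag{6}$$

Outside the supports of the edge terms, (5) equals $(U-1)\sum_l\|n_l\|$, which is positive on $\partial\mathfrak C$. The summands with $l\ge3$ always equal $(U-1)\|x_l\|$. It remains to examine $n_i$ and $n_j$ on the support of the term of $e$.

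If $x_i\notin B_q$, then $p_q^+$ vanishes near $x_i$. Hence $\|n_i-\nabla\varphi(x_i)\|\le\epsilon/8+O(\delta)<\epsilon/4$, and $n_i$ is interior to $V(x_i)$. If $x_i\in B_q$, put $\chi:=\chi_{q'}(x_j)$. Then
$$n_i=(1-\chi)\nabla\varphi+\chi\nabla(\varphi+p_q^+)+\chi\delta\nabla_i\Theta_e.$$
All three terms lie in $V(x_i)$. By Step 2, their sum is on its boundary exactly when $\chi=1$, $x_i\in T_q$, and $\nabla_i\Theta_e=0$. The same argument applies to $n_j$, with the signs exchanged.

Thus the summands of both agents are nonnegative. They vanish together exactly when $x_i\in T_q$, $x_j\in T_{q'}$, and both brackets of $\Theta_e$ vanish. If also $x_l=0$ for $l\ge3$, then (4) gives $\Phi=\beta\,(v_q^+(x_i)-v_{q'}^-(x_j))$. So $\Phi=0$ is precisely the remaining condition for a step, and (6) follows.

Since $H'=\sqrt{1+4H}$, on $\Gamma_e$ we have
$$n_i=\sqrt{1+4\beta v}\;k^+(x_i),\qquad n_j=\sqrt{1-4\beta v}\;k^-(x_j),\qquad v:=v_q^+(x_i). \tag{7}$$
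Both square roots lie in $[\frac12,\frac32]$.

**Step 4) Mortal machines.** The pairs $x_i\to x_j$ from the sets $\Gamma_e$ form a compact relation on $W$. An infinite chain would encode an infinite run, so there is none. The lengths of chains are then bounded, since otherwise a diagonal subsequence would produce an infinite chain.

Let $N(y)$ be the length of the longest chain from $y$. Its positive superlevel sets are compact, so $N$ is Borel. Put $w:=c\,4^{N}\nabla\vartheta/\|\nabla\vartheta\|^2$ on $W$ and $w:=0$ elsewhere, with $c>0$ such that $\|w\|\le1$. For $\lambda\in(0,1)$, change the inputs of agents 1 and 2 to
$$u_l^\lambda:=-U\big((1-\lambda^2)\nu(x_l)+\lambda w(x_l)\big).$$
This law is bounded by $U$, because $w\perp\nu$. On $\Gamma_e$, equation (7) gives
$$S_{u^\lambda}=\lambda Uc\,\epsilon\Big(\sqrt{1+4\beta v}\;4^{N(x_i)}-\sqrt{1-4\beta v}\;4^{N(x_j)}\Big)-\lambda^2\big(\|n_i\|+\|n_j\|\big).$$
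The first bracket is at least $\frac12$, since $N(x_i)\ge N(x_j)+1$. Hence $S_{u^\lambda}>0$ on $\Gamma$ for small $\lambda$.

Lemma 1(iii) now holds: use $u^0$ if $\pi(\Gamma)<1$, and $u^\lambda$ if $\pi(\Gamma)=1$. Therefore $U_{\mathcal G}(\mathfrak b)<U$.

**Step 5) Machines that are not mortal.** Suppose that a law as in Lemma 1(ii) exists, with $S_u\ge r>0$ on $\partial\mathfrak C$. On $\Gamma$ the other agents are at the origin. As agents 1 and 2 are unlinked, each of their inputs depends there on the agent's own state only.

For $y\in T_q$ with $q\in Q_i$, define the bounded function $f(y):=-\epsilon\nabla\vartheta(y)\cdot u_i(y)$. Since $-\nabla\varrho\cdot u_i\le U\|\nabla\varrho\|=\|k^\pm\|$, we have $-k^\pm\cdot u_i-\|k^\pm\|\le\pm f$. By (7),
$$\sqrt{1+4\beta v}\,f(x_i)-\sqrt{1-4\beta v}\,f(x_j)\ge r\quad\text{on }\Gamma_e.$$
Follow a run from Lemma 2(b), and let $f_k$ be the value of $f$ at the point encoding $(q_k,v_k,v_{k+1})$. Then
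$$f_{k+1}\le\lambda_kf_k-\frac r2,\qquad\lambda_k:=\sqrt{\frac{1+4\beta v_{k+1}}{1-4\beta v_{k+1}}}.$$

First choose the negative values $v_k=s_k-2$. Then $\lambda_k<1$, so $f_k$ drops by at least $r/2$ per step while it is positive. Hence $f_{k_0}\le0$ for some $k_0$. Choose the positive values from index $k_0+2$ on. Then $f_{k_0+1}<0$ and all later $\lambda_k$ exceed one, so $f_k\to-\infty$. This contradiction shows that $U_{\mathcal G}(\mathfrak b)\ge U$.

**Step 6) Higher dimensions.** For $d>2$, let $z_l$ collect the additional coordinates of agent $l$, and add $\frac12\sum_l\|z_l\|^2$ to $\Phi$. For $l\le2$, let $\nu_l$ be the unit vector along $(a,z_l)$, where $a:=\nabla\varphi$. Let $n$ be the planar normal from Step 3.

Since $|\partial_s\psi|\le\frac12$, the formulas in Steps 2 and 3 give $\big|\|n\|-\|a\|\big|\le\frac34\epsilon\|a\|$ for small $\sigma$, $\epsilon$, and $\delta$. The polynomial $s^2-2Us+1$ has roots $U\pm\epsilon$, and $U\le1+\epsilon/4$. Hence $2U\|n\|\|a\|\ge\|n\|^2+\|a\|^2$. For $z_l\ne0$, it follows that
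$$U\big(n\cdot a+\|z_l\|^2\big)\ge\|n\|\|a\|+U\|z_l\|^2>\|(n,z_l)\|\,\|(a,z_l)\|.$$
So (6) still holds, with all $z_l=0$ on $\Gamma$, and Steps 4 and 5 apply unchanged. Fact 1 completes the proof. ∎

**Corollary 1.** For $d\ge2$ and piecewise polynomial barrier functions, Problem 1 is decidable if and only if $\mathcal G$ is complete.

*Proof.* Combine Theorems 1 and 2. ∎

### D. Decidability for Scalar Agents

**Theorem 3.** Let $d=1$, and suppose that every missing link of $\mathcal G$ contains agent 1. Then Problem 1 is decidable for piecewise polynomial $\mathfrak b$.

*Proof.* By Theorem 1, we may assume $U>1$. A *chord* is a nonempty intersection of $\mathfrak C$ with a line parallel to the $x_1$-axis. Every agent $l\ge2$ knows the current chord.

Consider the input $U\operatorname{sign}\nabla_l\mathfrak b$ for $l\ge2$, evaluated at the midpoint of the chord. The derivative $\nabla_1\mathfrak b$ vanishes somewhere on each chord. By uniform continuity, the slack at boundary points of chords of length at most $\ell$ is at least $(U-1)\sum_l|\nabla_l\mathfrak b|-o(1)$ as $\ell\to0$, for every $u_1\in[-U,U]$. By Fact 3, we can find a rational $\ell>0$ for which all these slacks are positive.

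The same input works on any chord contained in $\partial\mathfrak C$. There, concavity makes $\nabla\mathfrak b$ constant, with $\nabla_1\mathfrak b=0$.

Call the remaining chords *long*. They meet $\partial\mathfrak C$ only at their ends, with $\nabla_1\mathfrak b>0$ at the left end and $\nabla_1\mathfrak b<0$ at the right end. Let $(a,a')\in[-U,U]^2$ be inputs of agent 1 at the left and right ends. Call this pair *$r$-feasible* if the other agents can make both slacks at least $r$ with inputs in $[-U,U]$, where agents not linked to agent 1 use the same input at both ends. The set of $r$-feasible pairs is closed. Feasibility is preserved by increasing $a$ or decreasing $a'$ within $[-U,U]$.

Let $z$ collect the states of the neighbors of agent 1. A *staircase* is a sequence of long chords with the same $z$, in which each chord starts at the value of $x_1$ where the previous one ends. It has at most $\operatorname{diam}(\mathfrak C)/\ell$ chords. The following statement is therefore a computable first-order sentence:

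> There is $r>0$ such that every staircase admits inputs $a_0,a_1,\dots$ for which $(a_{k-1},a_k)$ is $r$-feasible for its $k$th chord.

We show that it is equivalent to $U_{\mathcal G}(\mathfrak b)<U$. A law as in Lemma 1(ii) supplies such inputs.

Conversely, assume the sentence. For each staircase, let $\bar a$ be the largest possible last input. Define $u_1(x_1,z)$ as the infimum of $\bar a$ over all staircases ending at $(x_1,z)$, where the empty staircase contributes $U$.

Consider a long chord from $s$ to $s'$, and append it to any staircase ending at $(s,z)$ with value $\bar a$. An optimal solution for the extended staircase gives an $r$-feasible pair $(a,a')$ with $a\le\bar a$ and $a'\ge u_1(s',z)$. By monotonicity, $(\bar a,u_1(s',z))$ is $r$-feasible. By closedness, so is $(u_1(s,z),u_1(s',z))$.

The function $u_1$ is semialgebraic, and Fact 3 selects the remaining inputs semialgebraically. The resulting local law has positive slack on $\partial\mathfrak C$, so Lemma 1(iii) holds. ∎

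### E. Hardness of Approximation

Theorem 2 concerns an exact comparison. The next result allows an arbitrarily large gap.

**Theorem 4.** Fix $d=3$ and a graph $\mathcal G$ that is not complete. From an instance of the problem in Fact 2 and an integer $A\ge1$ in binary, one can compute in polynomial time rational affine $h_1,\dots,h_p$ and rationals $\eta,U$ such that (1) satisfies Assumption 1 and:

- if the target is not reachable, then $U_{\mathcal G}(\mathfrak b)<U$;
- if the target is reachable, then $U_{\mathcal G}(\mathfrak b)\ge AU$.

Hence it is PSPACE-hard to approximate $U_{\mathcal G}(\mathfrak b)$ within any constant factor.

*Proof.* Let agents 1 and 2 be unlinked, and take the system of Lemma 3.

**Step 1) A polytope of steps.** Choose distinct rational unit vectors $\omega_q\in\mathbb R^2$ with perpendicular unit vectors $\omega_q^\perp$. Choose a rational $\gamma\in(0,1]$ with $\omega_q\cdot\omega_{q'}\le1-\gamma$ for $q\ne q'$. All of these can have polynomial bit length. Put $\epsilon:=\gamma/20$ and
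$$E_q(v,v'):=\big(1+\epsilon^2(v'-v)\big)\omega_q+\epsilon(v+v')\omega_q^\perp.$$
For $m=(m_1,m_2)\in\mathbb R^4$ and $e=(q,q')$, define
$$Z_e:=\{m:\ m_i=E_q(v,v'),\ m_j=E_{q'}(v',g_e(v)),\ v\in J_e,\ v'\in[0,1]\},$$
$$L_e(m):=2-(\omega_q+\epsilon\omega_q^\perp)\cdot m_i-(\omega_{q'}-\epsilon\omega_{q'}^\perp)\cdot m_j.$$

On the convex polygon $Z_e$, the two inner products are $1\pm2\epsilon^2v'$, so $L_e=0$. On any other $Z_{e'}$, at least one agent is at a different vertex. Since $\|E_q-\omega_q\|\le3\epsilon$, we have $L_e\ge\gamma-10\epsilon=\gamma/2$ there. The polytope $P:=\operatorname{conv}\bigcup_eZ_e$ has diameter at most 4. Therefore
$$L_e(m)\ge\tfrac\gamma8\operatorname{dist}(m,Z_e)\quad\text{on }P. \tag{8}$$

**Step 2) The predicates.** Put
$$L:=N/\epsilon^2,\qquad K:=16L/\gamma,\qquad\tau:=1/(12K),\qquad P':=P+[-\tau,\tau]^4,$$
$$U:=12/\tau+20(2N+1),\qquad\bar U:=AU,\qquad\Lambda:=6K(\bar U+1),\qquad n:=\lceil2\bar U\rceil+1.$$
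Write $x_l=(\Lambda m_l,w_l)\in\mathbb R^2\times\mathbb R$ for $l=1,2$. The predicate functions are:

(a) $\Lambda(\xi_0-\xi\cdot m)$ for each facet inequality $\xi\cdot m\le\xi_0$ of $P'$, normalized by $\|\xi\|_1=1$;

(b) $N+1\pm w_l$ for $l=1,2$;

(c) $h_e:=w_i-w_j+KL_e(m)$ for each edge $e$;

(d) $1\pm s$ for each coordinate $s$ of each other agent.

Let $p$ be their number and $\eta:=100pn$. The dimension of $P'$ is fixed, so this takes polynomial time. Each predicate function $h$ satisfies $\sum_l\|\nabla_lh\|\le3$.

The set $\mathfrak C$ is compact. At $m\in Z_e$, $w_i=\frac12$, $w_j=0$, with the other agents at the origin, all predicate functions are at least $\frac12$. So $\mathfrak b>0$ there, and Assumption 1 holds. On $\partial\mathfrak C$, all $h$ are nonnegative and
$$\nabla\mathfrak b=\sum_he^{-\eta h}\nabla h,\qquad\sum_he^{-\eta h}=1. \tag{9}$$

**Step 3) Unreachable target.** Define $f$ on the sets $E_q([0,1]^2)$ by $f\circ E_q:=f_q$. These sets are at least $\gamma$ apart, and $E_q$ multiplies distances by at least $\epsilon^2$. Thus $f$ is $L$-Lipschitz, and it extends to an $L$-Lipschitz function $\mathbb R^2\to[0,N]$.

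By Lemma 3(b) and (8), the $3K$-Lipschitz function $f(m_i)-f(m_j)+KL_e(m)$ is at least 1 on $P$. It is therefore at least $\frac12$ on $P'$. Fix $m^*\in P$ and use
$$u_l:=\Big(-\tfrac4\tau(m_l-m_l^*),\ -20\big(w_l-f(m_l)\big)\Big)\quad(l\le2),\qquad u_l:=-4x_l\quad(l\ge3).$$
This law is bounded by $U$ on $\mathfrak C$, and we saturate it elsewhere.

Let $S^h:=\nabla h\cdot u-\sum_l\|\nabla_lh\|$. At points of $\mathfrak C$ with $h\le\frac14$, the four types satisfy, respectively,
$$S^h\ge4-\frac1{\Lambda\tau}-1,\qquad S^h\ge15-1,\qquad S^h\ge5-\frac{3KU}\Lambda-3,\qquad S^h\ge3-1.$$
Each bound is at least one. Moreover, $S^h\ge-3(U+1)$ always. By (9) and the triangle inequality,
$$S_u\ge\sum_he^{-\eta h}S^h\ge1-p\,e^{-\eta/4}(3U+4)>0\quad\text{on }\partial\mathfrak C.$$
Lemma 1 gives $U_{\mathcal G}(\mathfrak b)<U$.

**Step 4) Reachable target.** Suppose that a law as in Lemma 1(ii) is bounded by $\bar U$. Keep the agents $l\ge3$ at the origin, so that $u_1$ depends only on $x_1$ and $u_2$ only on $x_2$. Take an infinite run, and put $m^k:=E_{q_k}(v_k,v_{k+1})$ and $w^0:=0$.

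For $k<n$ and $e=(q_k,q_{k+1})$, place agent $i$ at $(\Lambda m^k,w^k)$ and agent $j$ at $(\Lambda m^{k+1},w)$, where $w^k-\frac1{2n}\le w\le w^k$. Then $h_e=w^k-w$, and all other predicate functions are at least $\frac12$. Since $\eta>2n\ln p$, the function $\mathfrak b$ changes sign on this interval. Let $w^{k+1}$ be a zero.

At this boundary point, (9) gives
$$\sum_l\|\nabla_l\mathfrak b-\nabla_l(w_i-w_j)\|\le\frac{3K}\Lambda+6p\,e^{-\eta/2}\le\frac1{\bar U+1}.$$
So $S_u>0$ forces the last component of $u_i$ to exceed that of $u_j$ by more than one. Agent $j$ has the same state in the next step, and hence the same input. Summing over the $n$ steps gives $2\bar U>n$, a contradiction. ∎

## IV. Example

Consider two scalar agents that must stay within distance 2 of each other in a corridor. The predicate functions are $2\pm(x_1-x_2)$ and $n+1\pm x_i$, for an integer $n\ge1$. Let $\mathfrak b$ be given by (1), and let $\eta\to\infty$. With the link, the least input bound is one.

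Without the link, there are points $y_k=-n+2k+o(1)$, $k=0,\dots,n$, such that $(y_0,y_1),(y_2,y_1),(y_2,y_3),\dots$ lie on $\partial\mathfrak C$. At each of these states, the input of the rear agent must exceed that of the front agent by $2-o(1)$. Summing these $n$ inequalities and applying Theorem 1 gives
$$n-o(1)\le U_{\mathcal G}(\mathfrak b)\le n+1+o(1).$$
One missing link can thus cost an arbitrarily large factor, and the upper bound of Theorem 1 is asymptotically sharp. This chain must end at the wall of the corridor. In the plane, Theorem 2 shows that chains of this kind can follow an arbitrary computation.

## V. Conclusion

For single integrators of dimension at least two and a given piecewise polynomial concave barrier function, the complete graph assumed in [3] is the only graph on which one can decide whether the least input bound is below a given number. On every other graph, approximation is also PSPACE-hard in dimension three, for log-sum-exp barrier functions of affine predicates. Scalar agents remain decidable when all missing links share one agent. We leave the other graphs for scalar agents open.
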